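# The Impact of Delays on Gradient Reuse in Asynchronous Federated Learning: A Sharp Phase Transition in Link Burstiness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning, the server can replace an absent client by its last reported gradient. Existing guarantees for this rule, known as PSURDG, deteriorate as delays grow. This paper determines its true worst-case rate for smooth strongly convex losses over two-state Markov links. Let $\kappa$ be the condition number, $D$ the mean outage length, and $q$ the probability that a successful transmission is followed by another. For ill-conditioned problems with many clients, reducing the error by a constant factor takes $\Theta(\kappa D)$ rounds if $q<1/2$ and $\Theta(\kappa/D)$ rounds if $q>1/2$. Synchronous training takes $\Theta(\kappa)$ rounds. The same outages thus slow training on one side of the threshold and accelerate it on the other, up to Nesterov's rate, with a constant learning rate and no momentum term. If gradients reach the server immediately after each download, the threshold moves to $1/3$ and the two rates become $\Theta(\kappa)$ and $\Theta(\kappa/D)$. The upper bounds allow arbitrary data heterogeneity. Discarding each gradient after one use gives no acceleration on the links where reuse does.

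**Index Terms:** Asynchronous federated learning, data heterogeneity, delayed information reuse, Markov links, phase transition.

## I. Introduction

Federated learning trains one model on data held by many edge devices. The devices have different data, and their links to the server are often down. Synchronous Federated Learning (SFL) waits for all of them. Asynchronous schemes proceed without waiting, so they must decide what to do about absent clients.

Hao et al. [1] compare two answers. Asynchronous Updates with Delayed Gradients (AUDG) uses each received gradient once. Pseudo-synchronous Updates by Reusing Delayed Gradients (PSURDG) keeps using it until it is replaced. They argue that outdated information can be useful, and that a longer delay is not always worse for AUDG. For PSURDG, their upper bound increases with every delay and does not tend to zero. Comparing upper bounds cannot settle the underlying question: when does delayed information help, when does it hurt, and by how much?

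We answer this question for Gilbert's model of a link with outages [2], which contains the Bernoulli links simulated in [1]. The answer depends on the mean length $1/(1-q)$ of a burst of successful transmissions. The average delay is of order $D$ in all four cases of Table I.

**Table I. Rounds per constant-factor error reduction for tuned PSURDG. SFL needs $\Theta(\kappa)$.**

| Protocol | Critical $q$ | Critical mean burst | Below threshold | Above threshold |
|---|---|---|---|---|
| Round-trip | $1/2$ | $2$ | $\Theta(\kappa D)$ | $\Theta(\kappa/D)$ |
| One-way | $1/3$ | $3/2$ | $\Theta(\kappa)$ | $\Theta(\kappa/D)$ |

The contributions are as follows.

- We prove matching upper and lower bounds for all four cases. They concern the actual random iteration with finitely many clients and general smooth convex losses.
- Above the thresholds, we determine the rate for every population size and condition number, without logarithmic losses. In the one-way protocol, each client may have its own link parameters.
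- We show that AUDG needs $\Omega(\kappa)$ rounds on those links, even with identical data. Reuse can therefore gain a factor of order $\sqrt\kappa$ over both AUDG and SFL.

## II. Related Work

Gradient reuse underlies the incremental aggregated gradient method [3], SAG [4], and the federated methods MIFA [5] and FedStale [6]. Under independent uniform sampling, SAG needs $O(N+\kappa)$ iterations per constant-factor reduction [4]. Under Markov sampling, a recent analysis gives $O(\tau\kappa)$, where $\tau$ bounds the staleness [7]. Neither bound improves on the $\kappa$ iterations of gradient descent.

Other work quantifies the cost of asynchrony. A fixed delay multiplies the complexity of gradient descent on quadratics by that delay [8]. Temporal correlation of client availability worsens the bounds in [9]. Modified update rules can reduce the cost of delays [10], [11]. Our lower bounds concern the two rules of [1] and do not limit such modifications.

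The closest idea is due to Mitliagkas et al. [12], who showed that independent geometric staleness makes the expected update resemble heavy-ball momentum. This does not imply acceleration, since the heavy-ball method can cycle on smooth strongly convex functions. Section VI-B adapts the cycling function of Goujaud, Taylor and Dieuleveut [13]. Accelerated methods also contain a gradient-correction term [14], [15], and we show that bursts of successful transmissions supply it. Our one-way potential is in the spirit of the Levin–Nohel functional for delay equations [16].

Gradient descent can also be accelerated by learning-rate schedules. These reach about $\kappa^{0.786}$ iterations [17], which is nearly optimal for that mechanism [18]. To our knowledge, neither the thresholds nor the accelerated rates in Table I have appeared in the literature on gradient reuse.

## III. The System Model of Asynchronous Federated Learning over Bursty Links

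### A. The System Model

There are $N$ clients. Write $\operatorname{av}$ for the average over $i=1,\dots,N$. The global loss is $f=\operatorname{av}f_i$, with minimizer $w^*$.

**Assumption 1** (Losses). Each $f_i$ is convex with $L$-Lipschitz gradient on a Euclidean space. The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu\ge2$.

No bound on data heterogeneity is imposed. Let $s_{i,t}\in\{0,1\}$ indicate that client $i$ communicates successfully in round $t$. Fix a margin $\delta\in(0,1/4]$.

**Assumption 2** (Links). The sequences $(s_{i,t})_{t\in\mathbb Z}$ are independent stationary Markov chains with
$$P(s_{i,t}=1\mid s_{i,t-1}=0)=p_i,\qquad P(s_{i,t}=1\mid s_{i,t-1}=1)=q_i,$$
where $0<p_i\le\min(q_i,1/2)$ and $q_i\le1-\delta$.

Outages of client $i$ have mean length $1/p_i$. Bernoulli links have $q_i=p_i$. We call the links *identical* if all clients share the same pair $(p,q)$.

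After a success in round $t$, a client receives $w^{t+1}$. Let $y_{i,t}$ be the model it holds, and let $z_{i,t}$ be the model behind its last upload. Thus
$$(y_{i,t+1},z_{i,t})=\begin{cases}(w^{t+1},\,y_{i,t}),&s_{i,t}=1,\\ (y_{i,t},\,z_{i,t-1}),&s_{i,t}=0.\end{cases}$$
Put $g_{i,t}=\nabla f_i(w^t)$, $b_{i,t}=\nabla f_i(y_{i,t})$ and $a_{i,t}=\nabla f_i(z_{i,t})$. Dropping $i$ from a time-indexed quantity denotes its average, as in $b_t=\operatorname{av}b_{i,t}$.

**Definition 1** (Aggregation Rules). For a constant learning rate $\eta>0$:

- AUDG is $w^{t+1}=w^t-\eta\operatorname{av}(s_{i,t}b_{i,t})$.
- One-way PSURDG is $w^{t+1}=w^t-\eta b_t$.
- Round-trip PSURDG is $w^{t+1}=w^t-\eta a_t$.

The one-way rule is the recursion analyzed in [1], where a success resets the delay to zero. The round-trip rule follows the client and server procedures of [1], where a gradient waits for the next successful upload. The initial history $(w^t)_{t\le0}$ is any deterministic sequence within distance $R$ of $w^*$.

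**Definition 2** (Relaxation Time). $T(\eta)$ is the infimum of all $T>0$ for which some finite $A_0$ satisfies
$$E\|w^t-w^*\|^2\le A_0R^2e^{-t/T}$$
for all $t\ge0$, all dimensions, all admissible losses and all histories. The tuned relaxation time is $T^*=\inf_\eta T(\eta)$.

For SFL, which is gradient descent, $T^*=\Theta(\kappa)$.

### B. The Profile of the Results and Notations

Constants $c,C>0$, including those hidden in $\asymp$, depend only on $\delta$ and may change between occurrences.

**Theorem 1** (The Phase Transition of PSURDG). *Let the links be identical, with $D=1/p\ge C$ and $\kappa\ge CD^2$. For the round-trip rule,*
$$T^*\asymp\begin{cases}\kappa D,&q\le\frac12-\delta,\ N\ge1,\\ \kappa/D,&q\ge\frac12+\delta,\ N\ge D^2.\end{cases}$$
*For the one-way rule, there is a finite $N_0=N_0(p,q,\kappa,\delta)$ such that*
$$T^*\asymp\begin{cases}\kappa,&q\le\frac13-\delta,\ N\ge N_0,\\ \kappa/D,&q\ge\frac13+\delta,\ N\ge D^2.\end{cases}$$

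Section IV limits the usable learning rates. Section V treats links above the thresholds, and Section VI treats links below them.

**Table II. Summary of notations.**

| Notation | Definition |
|---|---|
| $p,\ \bar p,\ D$ | $\min_ip_i,\quad \operatorname{av}p_i,\quad 1/p$ |
| $r_i,\ \pi_i$ | $q_i-p_i$, and the stationary success probability $p_i/(1-r_i)$ |
| $\mathcal F_t$ | Link history before round $t$; $E[s_{i,t}\mid\mathcal F_t]=p_i+r_is_{i,t-1}$ |
| $\sigma_t,\ \Delta_t$ | $\operatorname{av}s_{i,t},\quad w^{t+1}-w^t$ |
| $F_t,\ V_t$ | $f(w^t)-f(w^*),\quad \lVert w^t-w^*\rVert^2/(2\eta)$ |
| $B_i(x,y)$ | $f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle$ |

We use the standard inequalities
$$\tfrac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le B_i(x,y)\le\tfrac L2\|x-y\|^2.\tag{1}$$

We also need a tail bound on the delay. If $z_{i,t}$ has time index at most $u<t$, then client $i$ had at most one success in $(u,t]$. Each round succeeds with conditional probability at least $p$. Markov's inequality applied to $2^{-(\text{number of successes})}$ gives
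$$P(z_{i,t}\text{ has index}\le u\mid\mathcal F_{u+1})\le2e^{-p(t-u)/2}.\tag{2}$$
The same bound holds for $y_{i,t}$.

## IV. Limits of Asynchronous Updates with Delayed Gradients

### A. Constraints on the Learning Rate

We use two classical inequalities of Chebyshev [19]. Suppose a polynomial of degree at most $t$ is bounded by $1$ on $[\mu,L]$. Then its coefficient of degree $t$ is at most $(4/(L-\mu))^t$ in modulus. Its modulus at $-x\le0$ is at most $\exp\big(2t\sqrt{(x+\mu)/(L-\mu)}\big)$.

**Lemma 1** (Necessary Conditions). *Suppose $T(\eta)<\infty$.*

*(a) $T(\eta)\ge c/(\eta\mu m)$, where $m=1$ for PSURDG and $m=\operatorname{av}\pi_i$ for AUDG.*

*(b) For all three rules, $\eta L\operatorname{av}(\pi_iq_i)\le8$.*

*For both PSURDG rules, moreover:*

*(c) If $\kappa\ge CD^2$, then $\eta L\le CD$.*

*(d) If $\kappa\ge N$, then $\eta L\le CN/D$.*

*(e) $T(\eta)\ge D/2$.*

*Proof.* For (a)–(c), take $f_i(w)=hw^2/2$ for all $i$ and the constant history $1$. Then $w^t=P_t(h)$ is a random polynomial of degree at most $t$, with $P_t(0)=1$. For $T>T(\eta)$ we have $EP_t(h)^2\le A_0e^{-t/T}$ on $[\mu,L]$. In particular, $EP_t$ is bounded there uniformly in $t$.

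(a) For complex $h$, induction gives $|P_t(h)|\le\prod_{u=0}^{t-1}(1+\eta|h|m_u)$, where $m_u=1$ for PSURDG and $m_u=\sigma_u$ for AUDG. Hence $E\log|P_t(h)|\le\eta|h|mt$.

Consider the disc $|h|<2\mu$ with the slit $[\mu,2\mu]$ removed. Seen from $0$, the slit has harmonic measure $c_0>0$, an absolute constant. Subharmonicity of $\log|P_t|$ and Jensen's inequality give
$$0\le\tfrac{c_0}2(\log A_0-t/T)+2\eta\mu mt.$$
Let $t\to\infty$.

(b) A client with $s_{i,u-1}s_{i,u}=1$ contributes an undelayed gradient in round $u$. The coefficient of $(-h)^t$ in $P_t$ is therefore at least
$$\eta^t\prod_{u=0}^{t-1}\operatorname{av}(s_{i,u-1}s_{i,u}).$$
Since $r_i\ge0$, we have $P(s_{i,u'}=1\mid s_{i,u}=1)\ge\pi_i$ for $u'\ge u$. Expanding the product and using the Markov property shows that its expectation is at least $(\eta\operatorname{av}(\pi_iq_i))^t$. Apply the first Chebyshev inequality with $L-\mu\ge L/2$, and let $t\to\infty$.

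(c) Let $n=\lceil3D\rceil$ and $h=-1/(\eta n)$. Then $P_t(h)$ is positive and nondecreasing in $t$. In a block of $2n$ rounds, let $\xi$ be the fraction of the gradients applied in its second half that were computed within the block.

The block multiplies $P_t(h)$ by at least $1+\xi\ge2^\xi$, and (2) gives $E\xi\ge1/2$. Thus $EP_{2nj}(h)\ge2^{j/2}$ by Jensen's inequality. The second Chebyshev inequality, with $j\to\infty$, gives $n/(\eta L)+n^2/\kappa\ge c$. This proves (c).

(d) Give a client with $p_i=p$ the loss $Lw^2/2$, give all others zero loss, and use history $1$. Let $0\le t_0<t_1<\cdots$ be that client's successes. Put $x_n=w^{t_n+1}$, $\ell_n=t_{n+1}-t_n$ and $\nu=\eta L/N$. The one-way and round-trip rules give, respectively,
$$x_{n+1}=(1-\nu\ell_n)x_n,\qquad x_{n+1}=(1-\nu)x_n-\nu(\ell_n-1)x_{n-1}.$$

The gap $\ell_n$ is independent of the past, and its variance is at least $(1-q_i)(1-p)/p^2\ge\delta D^2/2$. So $Ex_{n+1}^2$ is at least $\nu^2\delta D^2/2$ times $Ex_n^2$ or $Ex_{n-1}^2$, respectively. Also $Ex_0^2>0$ and $\sum_nEx_n^2\le\sum_{t\ge0}E(w^t)^2<\infty$. Hence $\nu^2\delta D^2<2$.

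(e) Use history $0$. Give the same client the loss $hw^2/2-w$, with $h\in\{\mu,L\}$, and give all others $\mu w^2/2$. The two instances have different minimizers. Their iterates agree if this client fails throughout $[0,t]$, which has probability $(1-\pi_i)(1-p)^t$. Thus $e^{-1/T(\eta)}\ge1-p$, and $T(\eta)\ge D-1\ge D/2$. ∎

### B. The Convergence Limit of AUDG

**Theorem 2** (The Lower Bound for AUDG). *AUDG has $T^*\ge c\kappa\min_iq_i$, even when all clients have the same quadratic loss.*

*Proof.* Combine parts (a) and (b) of Lemma 1, which use only such instances. ∎

## V. Reusing Delayed Gradients above the Thresholds

Let $\varepsilon=\varepsilon(\delta)>0$ be sufficiently small. It is chosen after the constants in the intermediate estimates. We consider learning rates with
$$\eta L\bar p\le\varepsilon,\qquad \eta L/N\le\varepsilon p.\tag{3}$$
These can be far larger than the synchronous stability limit $2/L$. Put $T_0=D+1/(\eta\mu)$.

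**Theorem 3** (The Convergence Rate of PSURDG). *Assume (3) and one of the following.*

*(i) The rule is one-way, and $q_i\ge\frac13+2p_i+\delta$ for every $i$.*

*(ii) The rule is round-trip, the links are identical, $q\ge\frac12+\delta$, and $D\ge C$.*

*(iii) The rule is one-way, the links are identical, and $\eta L\le\varepsilon$.*

*Then*
$$E\|w^t-w^*\|^2\le CD^CR^2e^{-ct/T_0}.\tag{4}$$
*In cases (i) and (ii), for every $N\ge1$ and $\kappa\ge2$,*
$$T^*\asymp D+\kappa\bar p+\kappa D/N.\tag{5}$$

The proof occupies the rest of this section.

### A. The Damping Supplied by Bursts

Let $e_{i,t}$ be the gradient applied for client $i$, and let $\hat s_{i,t}$ indicate that it has just been refreshed. Thus $(e_{i,t},\hat s_{i,t})$ equals $(b_{i,t},s_{i,t-1})$ for the one-way rule and $(a_{i,t},s_{i,t})$ for the round-trip rule. In both cases $\Delta_t=-\eta e_t$.

Fix an integer $k=k(\delta)\ge2$ with $3^{-k}\le\delta/2$. Define
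$$\psi_{i,t}=\langle g_{i,t+1}-g_{i,t},\Delta_t\rangle,\qquad \Gamma_t=\operatorname{av}(\hat s_{i,t}\psi_{i,t}),\qquad X_t=\eta L\sigma_t,$$
$$J_t=\tfrac1L\operatorname{av}\|e_{i,t}-e_{i,t-1}\|^2,\qquad \hat J_t=\sum_{j=0}^{k-1}J_{t-j}.$$
By (1), $\psi_{i,t}$ dominates both $B_i(w^{t+1},w^t)$ and $\|g_{i,t+1}-g_{i,t}\|^2/L$.

The term $\Gamma_t$ will be the damping. Two difficulties arise in using it. If too many clients connect at once, the iteration behaves like gradient descent with an unstable step. Also, the set of connected clients is correlated with the current model.

For the first difficulty, put $g_i^*=\nabla f_i(w^*)$ and
$$Y_t=\tfrac1L\operatorname{av}\big(\|g_{i,t}-g_i^*\|^2+\|b_{i,t}-g_i^*\|^2+\|a_{i,t-1}-g_i^*\|^2\big),$$
omitting the last term for the one-way rule. This quantity is $\mathcal F_t$-measurable. Since $\operatorname{av}g_i^*=0$ and $\eta L\le D$,
$$\|e_t\|^2\le LY_t,\qquad Y_{t+1}\le CD^2Y_t,\qquad Y_0\le3LR^2.$$

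For $t\ge k$, let $\chi_t$ indicate that $X_u>\sqrt\varepsilon$ for some $u\in[t-k,t]$. Always $X_u\le D$, and each of $\eta\|e_t\|^2$, $\psi_{i,t}$ and $\hat J_t$ is at most $CD^CY_{t-k}$. On $\{\chi_t=1\}$, their products with $(1+\sum_{u=t-k}^tX_u)^{2k}$ are therefore at most
$$\Xi_t:=C_1D^{C_1}\chi_tY_{t-k}$$
for a suitable $C_1=C_1(\delta)$.

**Lemma 2** (Crowded Rounds Are Negligible). *For $1\le\omega\le2$ and $n\ge k$,*
$$\sum_{t=k}^n\omega^tE\Xi_t\le\varepsilon D^{-2}\Big(LR^2+\sum_{t=0}^n\omega^tEY_t\Big).$$

*Proof.* Let $\lambda=\delta D/\varepsilon$ and $W_t=\exp(\lambda(X_t-\sqrt\varepsilon))$. By (3), $\lambda\eta L/N\le\delta$. Use $e^x-1\le(1+\delta)x$ on $[0,\delta]$ and conditional independence of the links. This gives
$$\log E[W_t\mid\mathcal F_t]\le\lambda\big[(1+\delta)(\varepsilon+(1-\delta)X_{t-1})-\sqrt\varepsilon\big]\le(1-\delta^2)\log W_{t-1}+\log\iota,$$
where $\iota=\exp(-\delta^3D/(2\sqrt\varepsilon))$ and $\sqrt\varepsilon\le\delta^2/4$. Therefore
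$$E[W_t\mid\mathcal F_t]\le\iota(1+W_{t-1}).\tag{6}$$
For every fixed $C$, the ratio $D^C\iota/\varepsilon$ tends to zero with $\varepsilon$, uniformly in $D\ge1$. In particular, stationarity and (6) give $EW_{-1}\le1$.

Put $A_t=E[W_{t-1}Y_t]$. Then $A_{t+1}\le CD^2\iota(EY_t+A_t)$, and hence
$$\sum_{t=0}^n\omega^tA_t\le6LR^2+\sum_{t=0}^n\omega^tEY_t.$$
Finally, $\chi_t\le\sum_{u=t-k}^tW_u$. Iterating (6) gives
$$E[\chi_tY_{t-k}]\le2(k+1)\iota\,(EY_{t-k}+A_{t-k}).$$
Multiply by $C_1D^{C_1}\omega^t$ and sum. ∎

**Lemma 3** (Connected Clients Represent the Population). *For $t\ge k$,*
$$E\Gamma_t\ge E\operatorname{av}\Big(p_i\psi_{i,t}\sum_{j=0}^{k-1}r_i^j\Big)-C\varepsilon p\,E\big[\eta\|e_t\|^2+\hat J_t\big]-CE\Xi_t.$$

*Proof.* Let $\mathcal G$ be generated by all refresh indicators up to round $t-k$. Then
$$\hat\pi_i:=E[\hat s_{i,t}\mid\mathcal G]\ge p_i\sum_{j=0}^{k-1}r_i^j.$$
Fix $i$. Consider a second run in which $\hat s_{i,u}=0$ for $t-k<u\le t$, with all other links unchanged. Mark its quantities by primes. Given $\mathcal G$, the value $\psi'_{i,t}$ is independent of $\hat s_{i,t}$. Hence
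$$\big|E[(\hat s_{i,t}-\hat\pi_i)\psi_{i,t}]\big|\le E|\psi_{i,t}-\psi'_{i,t}|.$$

Put $n_i=\sum_{u=t-k+1}^t\|e_{i,u}-e_{i,u-1}\|$ and $X=\sum_{u=t-k}^tX_u$. Client $i$'s applied gradients differ between the runs by at most $n_i$. Another client's can differ only if it is refreshed in the window. The fraction of refreshed clients is at most $X/(\eta L)$.

The distance $\varrho_u=\max_{u'\le u}\|w^{u'}-(w^{u'})'\|$ therefore satisfies
$$\varrho_{t-k+1}=0,\qquad \varrho_{u+1}\le(1+X)\varrho_u+\eta n_i/N.$$
Thus $\varrho:=\varrho_{t+1}\le k(1+X)^k\eta n_i/N$. Smoothness gives $|\psi_{i,t}-\psi'_{i,t}|\le4L\varrho(\|\Delta_t\|+\varrho)$.

By Cauchy–Schwarz, $\operatorname{av}n_i^2\le kL\hat J_t$ and $(\operatorname{av}n_i)^2\le kX\hat J_t/\eta$. Using (3),
$$\operatorname{av}|\psi_{i,t}-\psi'_{i,t}|\le C(1+X)^{2k}\varepsilon p\,(\eta\|e_t\|^2+\hat J_t).$$
If $\chi_t=0$, then $X\le1$. Otherwise the right side is at most $C\Xi_t$. ∎

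We measure staleness by the linearization errors
$$\beta_{i,t}=B_i(w^t,y_{i,t}),\qquad\beta^+_{i,t}=B_i(w^{t+1},y_{i,t}),\qquad\alpha_{i,t}=B_i(w^t,z_{i,t-1}),$$
setting $\alpha_{i,t}=0$ for the one-way rule. Then $\beta_{i,t+1}=(1-s_{i,t})\beta^+_{i,t}$, and (1) gives $Y_t\le C(F_t+\alpha_t+\beta_t)$.

For any points $x_i$, the function $f(w)-\operatorname{av}B_i(w,x_i)$ is an affine minorant of $f$ with slope $\operatorname{av}\nabla f_i(x_i)$. Applying this to the stored points gives
$$(F_{t+1}-\beta_{t+1})-(F_t-\beta_t)=\langle b_t,\Delta_t\rangle+\operatorname{av}(s_{i,t}\beta^+_{i,t}),\tag{7}$$
$$V_{t+1}-V_t\le-F_t+\alpha_t+\beta_t+\tfrac\eta2\|e_t\|^2.\tag{8}$$

**Lemma 4** (From Drift to Rate). *Let $\Phi_t\ge cp^2V_t$, and let $G_t\ge0$ be numbers. Suppose $E\Phi_t,G_t\le CD^CR^2/\eta$ for $0\le t\le k$. Suppose also that, for $t\ge k$,*
$$E\Phi_{t+1}-E\Phi_t\le-G_t+\tfrac18G_{t-1}+C\varepsilon\sum_{j=0}^kG_{t-j}+CE\Xi_t,\tag{9}$$
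$$E\Phi_t\le CT_0(G_t+G_{t-1}),\qquad EY_t\le CD^2(G_t+G_{t-1}).\tag{10}$$
*Then (4) holds.*

*Proof.* Take $\omega=1+c/T_0$ with $\omega^k\le2$. Sum the increments of $\omega^tE\Phi_t$ from $k$ to $n$, using (9), (10) and Lemma 2. Terms with index below $k$ join the initial constant, and we obtain
$$\omega^{n+1}E\Phi_{n+1}\le CD^CR^2/\eta-\omega\big(\tfrac34-C\varepsilon-CT_0(\omega-1)\big)\sum_{t=k}^n\omega^tG_t.$$
The bracket is positive for small $c$ and $\varepsilon$. Now use $\Phi_{n+1}\ge cp^2V_{n+1}$. ∎

The initial bounds in Lemma 4 hold for both potentials below, because $\|w^t-w^*\|\le CD^CR$ for $t\le k+1$ and $L\le D/\eta$. From now on, $=_E$ and $\le_E$ denote relations between expectations. We set $\theta=\frac12+\frac\delta4$.

### B. Convergence Analysis of the One-Way Rule

Here $w^{t+1}$ is $\mathcal F_t$-measurable. Put $d_{i,t}=g_{i,t+1}-b_{i,t}$. Since $b_{i,t}=g_{i,t}$ when $s_{i,t-1}=1$,
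$$b_{t+1}-b_t=\operatorname{av}(s_{i,t}d_{i,t})=\ell_t+h_t+m_t,$$
where
$$\ell_t=\operatorname{av}(p_id_{i,t}),\qquad h_t=\operatorname{av}\big(r_is_{i,t-1}(g_{i,t+1}-g_{i,t})\big),\qquad E[m_t\mid\mathcal F_t]=0.$$
The term $\ell_t$ produces momentum, and $h_t$ is the gradient correction.

Let $U_t=\operatorname{av}(p_is_{i,t}\beta^+_{i,t})$. Conditional independence, (1) and (3) give
$$\tfrac\eta2\|m_t\|^2\le_E\varepsilon U_t,\qquad pJ_t\le2U_{t-1},\qquad p^2\beta_t^+\le p\operatorname{av}(p_i\beta^+_{i,t})\le_EU_t.\tag{11}$$

We have $\langle\ell_t,\Delta_{t+1}-\Delta_t\rangle=_E-\eta\langle\ell_t,\ell_t+h_t\rangle$. Because $\theta>1/2$, we also have $\frac12\|\ell+h\|^2-\theta\langle\ell,\ell+h\rangle\le C\|h\|^2$. Expanding the square therefore gives
$$\tfrac\eta2(\|b_{t+1}\|^2-\|b_t\|^2)\le_E-\langle\ell_t,(1-\theta)\Delta_t+\theta\Delta_{t+1}\rangle-\langle h_t,\Delta_t\rangle+C\eta\|h_t\|^2+\varepsilon U_t.$$

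Put $\varphi_{i,t}=(1+s_{i,t-1})B_i(w^{t+1},w^t)$. Convexity and the three-point identity give
$$\langle d_{i,t},\Delta_t\rangle\ge\beta^+_{i,t}-\beta_{i,t}=\beta_{i,t+1}-\beta_{i,t}+s_{i,t}\beta^+_{i,t},$$
$$\langle d_{i,t},\Delta_{t+1}\rangle=B_i(w^{t+2},y_{i,t})-\beta^+_{i,t}-B_i(w^{t+2},w^{t+1})\ge\beta^+_{i,t+1}-\beta^+_{i,t}-\varphi_{i,t+1}.$$
Hence the energy
$$\mathcal E_t=\tfrac\eta2\|b_t\|^2+\operatorname{av}\big(p_i[(1-\theta)\beta_{i,t}+\theta\beta^+_{i,t}-\theta\varphi_{i,t}]\big)$$
satisfies
$$\mathcal E_{t+1}-\mathcal E_t\le_E-(1-\theta-\varepsilon)U_t+\Theta_t,\tag{12}$$
where
$$\Theta_t=\theta\operatorname{av}(p_i\varphi_{i,t})-\operatorname{av}(r_is_{i,t-1}\psi_{i,t})+C\eta\|h_t\|^2.$$

In case (i), Cauchy–Schwarz gives $\eta\|h_t\|^2\le X_{t-1}\Gamma_t\le\sqrt\varepsilon\,\Gamma_t+\Xi_t$. Also $r_i-\theta p_i\ge\frac13+\delta$. Thus
$$\Theta_t\le\theta\operatorname{av}(p_i\psi_{i,t})-(\tfrac13+\tfrac\delta2)\Gamma_t+C\Xi_t.$$
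The threshold enters through
$$(\tfrac13+\tfrac\delta2)\sum_{j=0}^{k-1}r_i^j\ge(\tfrac12+\tfrac{3\delta}4)(1-3^{-k})\ge\theta.$$
Lemma 3 now gives
$$\Theta_t\le_EC\varepsilon p(\eta\|b_t\|^2+\hat J_t)+C\Xi_t.\tag{13}$$

In case (iii), $\eta\|h_t\|^2\le\varepsilon\operatorname{av}(r_is_{i,t-1}\psi_{i,t})$ and $\varphi_{i,t}\le\varepsilon\eta\|b_t\|^2$. So (13) holds directly.

Set $\gamma=p/20$ and
$$\Phi_t=\mathcal E_t+\gamma(F_t-\beta_t)+\gamma^2V_t,\qquad G_t=E\big[\tfrac14U_t+\tfrac\gamma2\eta\|b_t\|^2+\gamma^2F_t\big].$$
By (3), $\operatorname{av}(p_i\varphi_{i,t})\le\varepsilon\eta\|b_t\|^2$. Hence $\mathcal E_t\ge\gamma\beta_t$ and $\Phi_t\ge\gamma^2V_t$.

Add (12), $\gamma$ times (7), and $\gamma^2$ times (8). The positive staleness terms satisfy $\gamma\operatorname{av}(s_{i,t}\beta^+_{i,t})\le U_t/20$ and $\gamma^2\beta_t\le_EU_{t-1}/400$. Together with (11) and (13), this proves (9).

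The bounds (10) follow from (11), $\beta_{i,t}\le\beta^+_{i,t-1}$ and $V_t\le F_t/(\eta\mu)$. Lemma 4 proves (4) in cases (i) and (iii).

### C. Convergence Analysis of the Round-Trip Rule

We first derive relations that hold for all identical links and all learning rates. Write $r=q-p$, and now set
$$v_t=E[a_t\mid\mathcal F_t],\qquad m_t=a_t-v_t,\qquad u_t=b_{t+1}-b_t,$$
$$h_t=\operatorname{av}\big(s_{i,t}(g_{i,t+1}-g_{i,t})\big),\qquad m_t'=\operatorname{av}\big((s_{i,t}-p-rs_{i,t-1})(g_{i,t}-b_{i,t})\big).$$
The identities $s_{i,t-1}(g_{i,t}-b_{i,t})=0$ and $s_{i,t}(b_{i,t+1}-a_{i,t})=b_{i,t+1}-b_{i,t}$ give the exact recursions
$$u_t=p(g_t-b_t)+h_t+m'_t,\qquad v_{t+1}-v_t=qu_t+n_t,\tag{14}$$
where $n_t=p(b_t-v_t)+(1-p)m_t$.

Put $Z_t=\operatorname{av}(s_{i,t}(\alpha_{i,t}+\beta_{i,t}))$. By (1) and conditional independence,
$$J_t\le4Z_t,\qquad\|m_t\|^2+\|m_t'\|^2\le_E\tfrac{6L}NZ_t,\qquad p(\alpha_t+\beta_t)\le_EZ_t.\tag{15}$$

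As in (7), the increment of $F_t-\alpha_t$ is $\operatorname{av}(s_{i,t}(\alpha_{i,t}-\beta_{i,t}))-\eta\|a_t\|^2$. Since $B_i(\cdot,y)$ is nonnegative and $L$-smooth, $\beta_{i,t}\le2\beta^+_{i,t}+L\|\Delta_t\|^2$. Thus $H_t=\alpha_t+4\beta_t-5F_t$ satisfies
$$H_{t+1}-H_t\le-Z_t+(1+2X_t)\eta\|a_t\|^2+4\eta\langle a_t,b_t\rangle.\tag{16}$$

Now assume case (ii). Let $\tilde v_t=v_t-qb_t$, whose increment is $n_t$. Define
$$K_t=\eta(\|v_t\|^2+\|b_t\|^2),\qquad S_t=\tfrac\eta{2q}(\|v_t\|^2+\|\tilde v_t\|^2),$$
$$\mathcal E_t=S_t+pF_t-\theta p\eta\langle g_t,v_t\rangle.$$
Substituting $b_t=(v_t-\tilde v_t)/q$ into (14) gives
$$S_{t+1}-S_t=_E\eta\langle v_t,pg_t+h_t\rangle-\frac{p\eta}{q^2}\big[(2q-1)\|v_t\|^2+\|\tilde v_t\|^2\big]+\frac\eta{2q}\big(\|qu_t+n_t\|^2+\|n_t\|^2\big).$$
The threshold enters here: the middle term is at most $-cpK_t$ because $q\ge\frac12+\delta$. Also $\eta\langle v_t,h_t\rangle=-\Gamma_t-\eta\langle m_t,h_t\rangle$.

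Convexity gives $p(F_{t+1}-F_t)\le_E-p\eta\langle g_t,v_t\rangle+p\psi_t$. The increment of the last term of $\mathcal E_t$ has the same expectation as
$$\theta p\psi_t-\theta\eta\langle pg_{t+1},\,qu_t+n_t-m_t\rangle.$$
By (14), $pg_{t+1}=u_t+p(g_{t+1}-g_t)+pb_t-h_t-m'_t$.

After this substitution, the total coefficient of $\eta\|u_t\|^2$ is $-(\theta-\frac12)q$. Young's inequality absorbs all cross terms containing $u_t$, leaving
$$\mathcal E_{t+1}-\mathcal E_t\le_E(1+\theta)p\psi_t-\Gamma_t-(cp-Cp^2)K_t+C\eta\big(\|m_t\|^2+\|m'_t\|^2+\|h_t\|^2+p^2\|g_{t+1}-g_t\|^2\big).$$

We have $\eta\|h_t\|^2\le X_t\Gamma_t\le\sqrt\varepsilon\,\Gamma_t+\Xi_t$ and $\eta p^2\|g_{t+1}-g_t\|^2\le\varepsilon p\psi_t$. For $D\ge C$, we also have $r\ge\frac12+\frac\delta2$. Hence $(1-C\sqrt\varepsilon)(1+r)\ge1+\theta+C\varepsilon$.

Apply Lemma 3, (15), and $\eta\|a_t\|^2\le_EK_t+6\varepsilon pZ_t$. This yields
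$$\mathcal E_{t+1}-\mathcal E_t\le_E-cpK_t+C\varepsilon p\sum_{j=0}^{k-1}Z_{t-j}+C\Xi_t.\tag{17}$$
By (8), (15) and (16), the increment of $H_t+\frac p2V_t$ is at most, in expectation,
$$CK_t-\tfrac14Z_t-\tfrac p2F_t+C\Xi_t.\tag{18}$$

For sufficiently small constants $c_1\le1/10$ and $c_2$, take
$$\Phi_t=\mathcal E_t+c_1p\big(H_t+\tfrac p2V_t\big),\qquad G_t=c_2p\,E[K_t+Z_t+pF_t].$$
Then (17) and (18) give (9). Moreover,
$$p\eta|\langle g_t,v_t\rangle|\le\sqrt{2\varepsilon\cdot pF_t\cdot\eta\|v_t\|^2},$$
so $\mathcal E_t$ is within a factor $2$ of $S_t+pF_t$. Since $H_t\ge-5F_t$, we get $\Phi_t\ge c_1p^2V_t/2$. The bounds (10) follow from (15). Lemma 4 proves (4) in case (ii).

It remains to prove (5). Choosing $\eta L=\varepsilon\min(1/\bar p,N/D)$ gives the upper bound. Parts (a) and (b) of Lemma 1 give $T^*\ge c\kappa\bar p$, and part (e) gives $T^*\ge D/2$. If $\kappa\ge N$, parts (a) and (d) give $T^*\ge c\kappa D/N$. Otherwise $\kappa D/N\le D$. This completes the proof of Theorem 3. ∎

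## VI. Reusing Delayed Gradients below the Thresholds

Throughout this section, the links are identical, $D\ge C$, and $\kappa\ge CD^2$. By Lemma 1(c), every learning rate with $T(\eta)<\infty$ then satisfies
$$\eta\mu\le p.\tag{19}$$

### A. The Round-Trip Rule Is Slowed by the Delay

**Theorem 4** (Short Bursts in the Round-Trip Protocol). *If $q\le\frac12-\delta$, then $T^*\asymp\kappa D$ for every $N$.*

*Proof of the upper bound.* Take $\eta L=\varepsilon p$. Smoothness and strong convexity give
$$F_{t+1}\le(1-\eta\mu)F_t-\tfrac1{4\eta}\|\Delta_t\|^2+\tfrac{\eta L^2}2\operatorname{av}\|w^t-z_{i,t}\|^2.$$
Write $w^t-z_{i,t}$ as a sum of steps. Weighted Cauchy–Schwarz and (2) give
$$E\|w^t-z_{i,t}\|^2\le8D\sum_{u<t}e^{-p(t-u)/4}E\|\Delta_u\|^2.$$

Sum the first inequality with weights $(1-\eta\mu)^{-t-1}$, noting that $(1-\eta\mu)^{-1}\le e^{p/8}$. Steps with $u\ge0$ are absorbed because $32\eta L^2D^2\le1/(4\eta)$. The history contributes a finite multiple of $R^2$. Hence $T(\eta)\le1/(\eta\mu)=\kappa D/\varepsilon$.

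*Proof of the lower bound.* By Lemma 1(a), it suffices to show that $T(\eta)<\infty$ implies $\eta L\le Cp$. For $N$ below any fixed constant, this is Lemma 1(d). So let $N$ exceed a large constant, put $A=2/\delta$, and suppose $\eta L\ge Ap$.

By (19), the curvature $Ap/\eta$ lies in $[\mu,L]$. Give every client this quadratic loss, with history $1$. After rescaling, $f_i(w)=w^2/2$ and $\eta=Ap$.

Let $\xi_t=(w^t,v_t,b_t)^\top$, so $\xi_0=(1,1,1)^\top$. The assumed convergence and (2) imply that $\sum_{t\ge0}E(a_t^2+b_t^2)$ is finite. Hence $0<\Sigma:=\sum_{t\ge0}E\|\xi_t\|^2<\infty$.

Since $h_t=-Ap\sigma_ta_t$, equation (14) becomes
$$\xi_{t+1}-\xi_t=pQ\xi_t+M_t+O(p\sigma_t|a_t|),\qquad Q=\begin{pmatrix}0&-A&0\\ q&-1&1-q\\ 1&0&-1\end{pmatrix},\tag{20}$$
where $E[M_t\mid\mathcal F_t]=0$ and $\|M_t\|\le C(|m_t|+|m_t'|)$.

The characteristic polynomial of $Q$ is $x^3+2x^2+(1+Aq)x+A$. Its value at $-2$ is $A(1-2q)-2\ge2$, so it has a real root below $-2$. The other two roots have positive sum. There is no nonnegative real root, so they form a conjugate pair with positive real part.

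Let $\zeta_0(\xi)$ and $\zeta_\pm(\xi)$ be the corresponding eigen-coordinates. The vector $\xi_0$ is not an eigenvector, so $\zeta_+(\xi_0)\ne0$. For a large constant $B$, the quadratic form $\mathcal V=B|\zeta_+|^2-\zeta_0^2$ therefore satisfies
$$\mathcal V(\xi_0)\ge0,\qquad\langle\nabla\mathcal V(\xi),Q\xi\rangle\ge c\|\xi\|^2.$$
The roots are simple and $q$ lies in the compact interval $[0,\frac12-\delta]$. All constants can thus be chosen uniformly in $q$.

We next bound the errors in (20). Sum (16), using $X_t\le1$, $H_0\le0$, $H_t\ge-5F_t$ and $EF_t\to0$. This gives $\sum_tEZ_t\le Cp(\Sigma+\sum_tEm_t^2)$. By (15),
$$\sum_tE\big(m_t^2+(m_t')^2\big)\le Cp\Sigma/N,\qquad\sum_tE\|\xi_{t+1}-\xi_t\|^2\le Cp(p+1/N)\Sigma.$$

Since $r\le1/2$, for $t\ge1$ we also have
$$\sigma_t\|\xi_t\|^2\le_Ep\|\xi_t\|^2+\tfrac34\sigma_{t-1}\|\xi_{t-1}\|^2+\tfrac32\|\xi_t-\xi_{t-1}\|^2.$$
Together with $E\sigma_0\le2p$, this gives $\sum_tE[\sigma_t\|\xi_t\|^2]\le Cp\Sigma$. Cauchy–Schwarz then gives $\sum_tE[\sigma_t|a_t|\,\|\xi_t\|]\le C\sqrt p\,\Sigma$.

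Finally, sum the increments of $E\mathcal V(\xi_t)$, which tends to zero:
$$0\ge-\mathcal V(\xi_0)\ge p\Sigma\,(c-C\sqrt p-C/N).$$
The right side is positive for large $D$ and $N$, a contradiction. ∎

### B. The One-Way Rule Gains Nothing from the Delay

**Theorem 5** (Short Bursts in the One-Way Protocol). *If $q\le\frac13-\delta$ and $N\ge N_0(p,q,\kappa,\delta)$, then $T^*\asymp\kappa$.*

*Proof.* For $N\ge D$, Theorem 3(iii) with $\eta L=\varepsilon$ gives the upper bound. If $\eta L\le1+6/\delta^2$, Lemma 1(a) gives $T(\eta)\ge c\kappa$. For larger learning rates satisfying (19), we construct a stable cycle.

*The delay distribution.* Put $\rho=r/(1-r)\le\frac12-\frac{3\delta}2$. The stationary law $\nu$ of a client's delay has $\nu(0)=p(1+\rho)$, followed by a geometric tail of ratio $1-p$. Its generating function is
$$\hat\nu(u)=\sum_{j\ge0}\nu(j)u^j=\frac{p(1+\rho-\rho u)}{1-(1-p)u}.$$
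Let $\nu_t$ be the empirical law of the $N$ delays. If every client has the loss $\tilde f/\eta$, the iteration is
$$w^{t+1}=w^t-\sum_{j\ge0}\nu_t(j)\nabla\tilde f(w^{t-j}).\tag{21}$$

*The loss.* Identify $\mathbb R^2$ with $\mathbb C$. Since $p$ is small, there is an integer $n$ such that, with $\vartheta=2\pi/n$ and $\zeta=e^{\mathrm i\vartheta}$,
$$A:=|1-\zeta|^2/p-1\in[3/\delta,6/\delta].$$
In particular, $\vartheta=O(\sqrt p)$. Define
$$x=1-\bar\zeta,\qquad G=\frac{A+1-x}{1+\rho x},\qquad\Lambda=A/\delta,\qquad M=\frac{G-1}\Lambda.$$
Direct substitution gives $\zeta-1=-G\hat\nu(\bar\zeta)$.

Let $P$ be the regular polygon with vertices $M\zeta^j$. Following the construction in [13], take
$$\tilde f(w)=\tfrac12|w|^2+\tfrac\Lambda2\big(|w|^2-\operatorname{dist}(w,P)^2\big),\qquad\nabla\tilde f(w)=w+\Lambda\operatorname{proj}_P(w).$$
This function is $1$-strongly convex and $(1+\Lambda)$-smooth, with minimizer $0$. Since $\eta\mu\le1$ and $\eta L\ge1+\Lambda$, the loss $\tilde f/\eta$ is admissible.

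Using $x=\mathrm i\vartheta+O(\vartheta^2)$, we obtain
$$\delta\,\frac{1-M}M=1-\delta+\mathrm i\vartheta\Big(\rho+\frac{1+\rho}A\Big)+O(\vartheta^2).$$
The bracket lies in $[0,\frac12-\delta]$. Thus $|\arg((1-M)/M)|<\vartheta/2$ for small $p$. This says that $1-M$ lies in the interior of the normal cone of $P$ at $M$. By rotational symmetry, there is $\varrho\in(0,1/2)$ such that
$$\nabla\tilde f(\zeta^j+\xi)=G\zeta^j+\xi\qquad\text{for all }j\text{ and }|\xi|\le\varrho.$$

*Stability.* Use the history $w^t=\zeta^t$ for $t\le0$, and put $\xi_t=w^t-\zeta^t$. As long as all deviations so far are at most $\varrho$, equation (21) gives
$$\xi_{t+1}=\xi_t-\sum_{j\ge0}\nu(j)\xi_{t-j}+O(\|\nu_t-\nu\|_1).$$
The impulse response has generating function $1/(1-u+u\hat\nu(u))$. Its poles are among the reciprocals of the roots of
$$z^2-(2-2p-p\rho)z+(1-p-p\rho).$$
This polynomial is positive at $\pm1$ and has constant term in $(0,1)$. Both roots therefore lie inside the unit disc, so the impulse response is summable.

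By induction, there is $\epsilon_0>0$, independent of $N$ and $\eta$, with the following property. If $\|\nu_u-\nu\|_1\le\epsilon_0$ for $0\le u<t$, then $|\xi_t|\le\varrho$, and hence $|w^t|\ge1/2$.

*Persistence.* Cap all delays at a level whose tail mass under $\nu$ is at most $\epsilon_0/4$. The capped delays are independent copies of a finite Markov chain. Every state moves to $0$ with probability at least $p$, so its transition matrix contracts $\ell^1$ distances between laws by $1-p$.

Call a round *good* if the capped empirical law is within $\epsilon_0/2$ of stationarity. A good round has $\|\nu_t-\nu\|_1\le\epsilon_0$. By a variance bound, round $0$ is good with probability at least $1-C'/N$, where $C'=C'(p,q,\delta)$. By the contraction and the same bound, a good round is followed by another with conditional probability at least $1-C'/N$.

Consequently $E|w^t|^2\ge\frac14(1-C'/N)^t$. Thus $T(\eta)\ge N/C'-1\ge\kappa$ for $N\ge N_0$. ∎

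### C. The Performance Comparison of PSURDG, AUDG and SFL

*Proof of Theorem 1.* Theorems 4 and 5 give the two cases below the thresholds. Above them, apply Theorem 3 with margin $\delta/2$, which is allowed for large $D$. If $\kappa\ge D^2$ and $N\ge D^2$, then (5) is of order $\kappa/D$. ∎

**The value of delayed information.** Above the thresholds, identical links give
$$T^*\asymp D+\kappa/D+\kappa D/N.$$
Longer outages improve the tuned rate until $D$ reaches order $\min(\sqrt\kappa,\sqrt N)$. With $N\ge\kappa$ and $D\asymp\sqrt\kappa$, PSURDG has relaxation time of order $\sqrt\kappa$. SFL and, by Theorem 2, AUDG need order $\kappa$ or more. For unequal links in the one-way protocol, the gain $1/\bar p$ is the harmonic mean of the clients' mean outage lengths.

**The role of data heterogeneity.** The thresholds do not depend on it. The obstructions at the thresholds use identical losses, while the upper bounds allow arbitrary ones. Our lower bounds use different local losses only for the terms $D$ and $\kappa D/N$. There is no residual error in any of the four phases.

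**Bernoulli links.** With long outages, these lie below both thresholds. In the round-trip protocol they cost a full factor $D$. This agrees with the conclusion of [1] that PSURDG favors short delays. Theorem 1 shows that the conclusion reverses once bursts are long enough and the learning rate is tuned.

## VII. Conclusion

We determined when delays help and when they hurt gradient reuse over two-state Markov links. The outage length sets the size of the effect, and the burst length sets its direction. The critical mean burst length is $2$ for the round-trip protocol and $3/2$ for the one-way protocol.

The results assume exact local gradients, equal weights and a tuned constant learning rate. They do not cover the critical values themselves or unequal links in the round-trip protocol. The population size required in Theorem 5 is finite but not explicit. These cases are left for future work.
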